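\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\DeclareMathOperator\PSB{PSB}
\DeclareMathOperator\PYR{PYR}

\begin{document}
\title{On the diameter and the clique number of the polytope of pyramidal tours with step-backs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Diameter and clique number for pyramidal tours with step-backs}
\institute{}
\maketitle

\begin{abstract}
A pyramidal tour with step-backs climbs from city $1$ to city $n$ and then descends through the other cities, and on either way it may exchange two consecutive cities. The polytope $\PSB(n)$ is the convex hull of the characteristic vectors of these tours in the complete digraph. Nikolaev proved that its 1-skeleton has diameter at most $4$ and clique number between $\lfloor n/2\rfloor^2$ and $O(n^2)$.

We show that the diameter equals $2$ for every $n\ge 6$ and that the clique number equals $2n^2+O(n^{5/3})$. For directed pyramidal tours without step-backs and $n\ge 4$, we show that the clique number is exactly $\lfloor (n-1)^2/2\rfloor$.
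\end{abstract}

\section{Introduction}

The vertices and the one-dimensional faces of a polytope form a graph, its \emph{1-skeleton}. This paper is about two parameters of that graph.

The \emph{diameter} is the largest distance between two vertices. It bounds from below the worst-case number of steps of any method that moves along edges, such as the simplex method (see \cite{Grotschel1985}).

The \emph{clique number} $\omega$ is the largest number of pairwise adjacent vertices. It bounds from below the complexity of the so-called direct-type algorithms \cite{Bondarenko1983}.

For the polytope of pyramidal tours with step-backs, both parameters were estimated by Nikolaev \cite{Nikolaev2022}. We find the first one exactly for $n\ge 6$, and the second one up to a factor $1+o(1)$.

\section{Traveling salesperson polytope}

Let $K_n=(V,E)$ be the complete digraph on the \emph{cities} $1,\dots,n$. The characteristic vector $\chi(x)\in\{0,1\}^E$ of a Hamiltonian tour $x$ has its ones on the edges of $x$. The convex hull of all these vectors is the asymmetric traveling salesperson polytope. The symmetric polytope arises in the same way from the undirected complete graph.

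Papadimitriou \cite{Papadimitriou1978} showed that recognizing non-adjacent vertices of the traveling salesperson polytope is NP-complete, and Bondarenko \cite{Bondarenko1983} showed that its clique number is superpolynomial. Padberg and Rao \cite{Padberg1974} proved that the asymmetric polytope has diameter at most $2$. For the symmetric one, Gr\"otschel and Padberg \cite{Grotschel1985} conjectured the same bound, and Rispoli and Cosares \cite{Rispoli1998} obtained the bound $4$. Such bounds do not pass automatically to a subclass of tours, since a short path between two tours of the class may leave it.

\section{Pyramidal tours}

Write $\tau(i)$ for the city that follows $i$ in a tour. A \emph{peak} is a city larger than both of its neighbors in the tour, and a tour is \emph{pyramidal} if $n$ is its only peak. A peak $i$ is a \emph{step-back peak} if
\[
\tau(i)=i-1,\ \tau^2(i)>i\qquad\text{or}\qquad \tau^{-1}(i)=i-1,\ \tau^{-2}(i)>i .
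\]
In a \emph{pyramidal tour with step-backs}, every peak other than $n$ is a step-back peak. This class is due to Enomoto, Oda, and Ota \cite{Enomoto1998}, and a cheapest tour in it can be found in $O(n^2)$ time. Let $\PYR(n)$ and $\PSB(n)$ be the convex hulls of the vectors $\chi(x)$ over the two classes of directed tours.

Bondarenko and Nikolaev \cite{Bondarenko2018} studied the undirected version of $\PYR(n)$. They found that its diameter is $2$ for $n\ge6$, because some vertex is adjacent to all others, and that its clique number is $\Theta(n^2)$. Nikolaev characterized adjacency in $\PSB(n)$ in \cite{Nikolaev2019}. In \cite{Nikolaev2022} he gave a linear-time adjacency test and proved that
\[
\operatorname{diam}\PSB(n)\le 4,\qquad \lfloor n/2\rfloor^2\le\omega(\PSB(n))=O(n^2).
\]
We know of no later improvement of these estimates. Theorems~\ref{thm:diam} and~\ref{thm:clique} below replace them by
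\[
\operatorname{diam}\PSB(n)=2\quad(n\ge6),\qquad \omega(\PSB(n))=2n^2+O(n^{5/3}).
\]

Our upper bound on $\omega$ starts from an idea of \cite{Bondarenko2018,Nikolaev2022}: the tours of a clique that share a suitable fragment all coincide on the same side of it. The new ingredients are a local inequality that limits how many tours can change direction in a given interval of cities, and a family of tours that attains it.

\section{Pyramidal encoding}

From now on, $n\ge4$ and a \emph{tour} is a pyramidal tour with step-backs. We use the encoding of \cite{Nikolaev2019,Nikolaev2022}, described as a tiling.

A \emph{tile} is a \emph{single} $[i]$ or a \emph{double} $[i,i+1]$ together with a \emph{color} $c\in\{0,1\}$. Color $1$ means ascending order, color $0$ means descending order, and a double is a step-back. We put $\bar c=1-c$ and write $\ell(t)$ and $r(t)$ for the smallest and the largest city of a tile $t$. Tours correspond bijectively to partitions of $\{2,\dots,n-1\}$ into tiles. Each city lies in at most three of the possible tiles of a given color.

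To read off the edges, regard $1$ and $n$ as singles of both colors. If $t<t'$ are successive tiles of color $c$, then $(\ell(t),r(t'))$ is a \emph{$c$-link}. The tour consists of
\begin{itemize}
\item an edge $i\to j$ for each $1$-link $(i,j)$, and an edge $j\to i$ for each $0$-link $(i,j)$;
\item an edge $i+1\to i$ for each double $[i,i+1]$ of color $1$, and an edge $i\to i+1$ for each such double of color $0$.
\end{itemize}
For example, $[2]_0[3,4]_1[5,6]_0$ encodes the tour $1\to4\to3\to7\to5\to6\to2\to1$.

The gap between the cities $k$ and $k+1$ is a \emph{cut} of $x$, denoted by $k$, unless $[k,k+1]$ is a tile of $x$. Exactly one $c$-link of $x$ crosses a cut $k$. We denote it by $(\ell^x_c(k),r^x_c(k))$.

A \emph{switch} $t\,|\,t'$ is a pair of neighboring tiles of different colors. A \emph{run} is a maximal sequence of neighboring tiles of one color $c$, and its \emph{span} is the $\bar c$-link $(u,v)$ that passes over it. The run lies strictly between $u$ and $v$ and contains all cities from $u+2$ to $v-2$. For each tile $t$ of this run, we say that the tour has the \emph{left mark} $(u,t)$ and the \emph{right mark} $(t,v)$.

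\section{Vertex adjacency}

We call two tours adjacent if their vertices of $\PSB(n)$ are adjacent. The lemmas of this section recast the parts of Nikolaev's criterion \cite{Nikolaev2019} that we need. We prove them directly.

Let $x\ne y$ be tours. Their common cuts divide $\{2,\dots,n-1\}$ into \emph{segments}. A segment is \emph{trivial} if it is a common tile of $x$ and $y$. It \emph{involves} the color $c$ if $x$ or $y$ has a tile of color $c$ in it. A nontrivial segment is \emph{pure} if it involves only one color.

A common cut $k$ is \emph{$c$-free} if $\ell_c^x(k)=\ell_c^y(k)$ or $r_c^x(k)=r_c^y(k)$. In these cases we say that $\ell_c$, respectively $r_c$, \emph{agrees} at $k$. The cut is \emph{free} if it is both $0$-free and $1$-free. If a common cut is not $c$-free, then on each side of it there is a nearest segment involving $c$, and this segment is nontrivial. Join these two segments by an edge. Doing so for all cuts and both colors gives a graph $\Gamma(x,y)$ on the nontrivial segments.

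\begin{lemma}\label{lem:exchange}
Let $x$ and $y$ be adjacent.
\begin{enumerate}
\item[(a)] They coincide on at least one side of every free cut.
\item[(b)] If tiles $t<t'$ lie in one run of $x$ and in one run of $y$, then $x$ and $y$ coincide between $t$ and $t'$, or they coincide everywhere else.
\end{enumerate}
\end{lemma}

\begin{proof}
Exchange the parts of $x$ and $y$ to the right of the cut in (a), and between $t$ and $t'$ in (b). This preserves the multiset of tiles and links, so the resulting tours satisfy $\chi(z)+\chi(z')=\chi(x)+\chi(y)$. If the conclusion fails, then $z\notin\{x,y\}$, which contradicts adjacency. \qed
\end{proof}

\begin{lemma}\label{lem:connected}
If $\Gamma(x,y)$ is connected, then $x$ and $y$ are adjacent.
\end{lemma}

\begin{proof}
Let $\chi(z)$ be a vertex of the smallest face that contains $\chi(x)$ and $\chi(y)$. We must show that $z\in\{x,y\}$. An affine function that is nonnegative on $\PSB(n)$ and vanishes at $x$ and $y$ also vanishes at $z$. In particular, each edge of $z$ occurs in $x$ or $y$. An edge between nonconsecutive cities comes from a link whose color is given by its direction. So each $c$-link $(i,j)$ of $z$ with $j\ge i+2$ occurs in $x$ or $y$.

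We claim the same for all tiles and links of $z$. In the coordinates $\xi_{ij}$ of $\mathbb R^E$, consider the affine functions
\[
d_i=\sum_{h\le i<j}\xi_{hj}-1,\qquad \sum_{j>i}\xi_{ij}-d_i,\qquad \sum_{j>i}\xi_{ji}-d_i\qquad(2\le i\le n-1).
\]
On tours, they are the indicators of a double $[i,i+1]$ of either color, of the single $[i]_1$, and of the single $[i]_0$. This proves the claim for singles, and for doubles up to color. Two cases remain, and by symmetry we treat only color $1$.

Suppose that $z$ has the tile $[i,i+1]_1$, while $x$ and $y$ do not. Then one of them, say $x$, has $[i,i+1]_0$. The edge $i+1\to i$ of $z$ must then come from $y$, so $y$ has $[i]_0$ and $[i+1]_0$. Now $z$ has a $0$-link $(h,j)$ with $h<i$ and $j>i+1$, and neither $x$ nor $y$ has such a link. This is a contradiction.

Suppose that $z$ has the $1$-link $(i,i+1)$. The edge $i\to i+1$ occurs in $x$, say. Either it is a link there, or $x$ has $[i,i+1]_0$. In the latter case the singles $[i]_1$ and $[i+1]_1$ of $z$ both occur in $y$, and so does the link. The claim follows.

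Inside a segment, $x$ and $y$ have no common cut. Reading the tiles of $z$ from left to right, we see that on each segment $z$ copies $x$ or copies $y$. Let $S<S'$ be joined in $\Gamma(x,y)$ because of a cut $k$ that is not $c$-free. Suppose that $z$ copies $x$ on $S$ and $y$ on $S'$. The $c$-link of $z$ across $k$ is that of $x$ or that of $y$.

In the first case $r^z_c(k)=r^x_c(k)$. If $y$ has a tile of color $c$ in $S'$, then $r^z_c(k)=r^y_c(k)$, so $k$ is $c$-free. If it has none, then $r^x_c(k)\in S'$ and $r^z_c(k)\notin S'$. Both outcomes are contradictions. The second case is excluded in the same way, using $\ell_c$ and $S$. Thus $z$ copies the same tour on all segments of a component of $\Gamma(x,y)$. \qed
\end{proof}

\begin{lemma}\label{lem:obstructions}
If distinct tours $x$ and $y$ are not adjacent, then one of the following holds.
\begin{enumerate}
\item[(A)] They differ on both sides of some free cut.
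\item[(B)] Two pure segments of different colors are neighbors.
\item[(C)] For some color $c$, there are common cuts $k<k'$ that are $c$-free but not $\bar c$-free, and all segments between them are pure of color $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that none of these holds. By Lemma~\ref{lem:connected}, it suffices to show that successive nontrivial segments $S<S'$ lie in one component of $\Gamma(x,y)$.

Since (A) fails, the cut at the right end of $S$ is not $\bar c$-free for some $c$. Let $T\le S$ and $T'\ge S'$ be the nearest segments involving $\bar c$ on the two sides of this cut. They are joined in $\Gamma(x,y)$, and no common cut between them is $\bar c$-free.

Let $P$ be a nontrivial segment strictly between $T$ and $T'$. It is pure of color $c$. A trivial segment of color $c$ has $c$-free ends. Hence, if there were $c$-free cuts both between $T$ and $P$ and between $P$ and $T'$, the two nearest to $P$ would give (C). So suppose, say, that there is none between $T$ and $P$. Then the segments after $T$, up to and including $P$, are pure and form a path in $\Gamma(x,y)$. Since (B) fails, $T$ involves $c$, so it is joined to the first of them. Thus all nontrivial segments from $T$ to $T'$ lie in one component, and $S,S'$ are among them. \qed
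\end{proof}

\section{Graph diameter and clique number}

The path of length $4$ in \cite{Nikolaev2022} passes through a fixed tour. We use instead one intermediate tour that depends on both ends.

\begin{theorem}\label{thm:diam}
For every $n\ge6$, the 1-skeleton of $\PSB(n)$ has diameter $2$.
\end{theorem}

\begin{proof}
Given tours $x$ and $y$, define a tour $z$ as follows.
\begin{itemize}
\item A city has color $0$ in $z$ if and only if it has color $1$ in both $x$ and $y$.
\item The doubles of $z$ are the doubles of color $1$ of either tour whose two cities both have color $0$ in the other tour.
\end{itemize}
These doubles are disjoint and their cities have color $1$ in $z$, so $z$ is well defined.

Suppose that $z\ne x$, and consider the segments of $x$ and $z$. If a segment does not involve color $0$, then all its cities have color $0$ in $y$. So $x$ and $z$ have the same doubles in it, and it is trivial. No city has color $0$ in both $x$ and $z$. Hence the nontrivial segments are exactly those that involve color $0$, and no cut between two of them is $0$-free. Therefore $\Gamma(x,z)$ is connected, and $z$ is adjacent to $x$ by Lemma~\ref{lem:connected}. By symmetry, $z$ is equal or adjacent to $y$. So the diameter is at most $2$.

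For $n\ge6$, tours that begin with $[2]_0[3]_0[4]_1[5]_0$ and with $[2]_1[3]_0[4]_1[5]_1$ differ on both sides of the free cut $3$. They are not adjacent by Lemma~\ref{lem:exchange}. \qed
\end{proof}

For the clique number we need two elementary facts.

\begin{lemma}\label{lem:count}
\begin{enumerate}
\item[(a)] If every two members of a set of ordered pairs agree in some coordinate, then all members agree in the same coordinate.
\item[(b)] For any $P,Q\subseteq\{1,\dots,q\}$,
\[
\#\{i<j:\ i\in P,\ j\notin Q\}+\#\{i<j:\ i\in Q,\ j\notin P\}\le q^2/2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that two members differ in the first coordinate. They agree in the second, and every member differs from one of them in the first.

(b) Put $m=|P|+|Q|$. The left side equals
\[
\sum_{i\in P}(q-i)+\sum_{i\in Q}(q-i)-|P||Q|+|P\cap Q| .
\]
We have $\sum_{i\in P}i\ge|P|(|P|+1)/2$, the same for $Q$, and $|P\cap Q|\le m/2$. So the expression is at most $mq-m^2/2\le q^2/2$. \qed
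\end{proof}

\begin{theorem}\label{thm:clique}
The clique number of the 1-skeleton of $\PSB(n)$ is $2n^2+O(n^{5/3})$. More precisely, for $n\ge29$,
\[
2(n-27)(n-28)\le\omega(\PSB(n))\le 2n^2+O(n^{5/3}).
\]
\end{theorem}

\begin{proof}
\textit{Upper bound.}
Let $Y$ be a set of pairwise adjacent tours. If two tours share a mark with tile $t$, then one end of $t$ is a free cut. By Lemmas~\ref{lem:exchange}(a) and~\ref{lem:count}(a), the tours of $Y$ with a given mark all coincide to the left of $t$, or all coincide to the right of $t$. The mark has \emph{type L} if they all coincide to the left, and \emph{type R} otherwise.

Put $K=\lceil n^{2/3}\rceil$ and $q=\lceil n/K\rceil$. Cover the cities by the \emph{windows} $I_i=\{(i-1)K+1,\dots,iK\}$ for $1\le i\le q$. All implied constants below are absolute.

\textit{Step 1. Almost every tour has a key run.}
A run with span $(u,v)\in I_i\times I_j$ is \emph{long} if $j\ge i+2$. In a long run, let $s$ be the tile containing the city $iK+2$, and let $s'$ be the tile containing $(j-1)K-1$. Then $s<s'$. The tiles of the run up to and including $s$ form its \emph{head}, and those from $s'$ on form its \emph{tail}.

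For $x\in Y$, list the following marks from left to right: the left marks in runs that are not long, the left marks in heads, and the right marks in tails. In each of them the tile is within distance $O(K)$ of the recorded city. So only $O(nK)$ different marks occur in these lists. Successive marks of a list sit on neighboring tiles, except for the pair $(u,s),(s',v)$ of a long run. Apart from this exception, a mark has at most four possible successors.

Consider the first mark of type R in the list of $x$, and the mark before it. If they sit on neighboring tiles, they determine $x$ within $Y$. If the list begins with type R, its first mark determines $x$. If it has no mark of type R, its last mark does. These cases cover $O(nK)$ tours, which we discard.

In each remaining tour $x$, the first mark of type R is the mark $(s',v)$ of a long run. Call this run the \emph{key run} of $x$. Some tour of $Y$ shares $(s',v)$ with $x$ and differs from $x$ only to the left of $s'$. It also shares the later right marks of the run. Thus, in a key run,
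\begin{equation}\label{eq:types}
\begin{gathered}
\text{all left marks of the head have type L,}\\
\text{all right marks of the tail have type R.}
\end{gathered}
\end{equation}

\textit{Step 2. Almost every tour is regular.}
There are $O(q^2)$ possible pairs $(s,s')$. Fix one, and let $Y'$ consist of the tours of $Y$ that contain $s$ and $s'$ in one run. By Lemmas~\ref{lem:exchange}(b) and~\ref{lem:count}(a), these tours all coincide between $s$ and $s'$, or they all coincide everywhere else.

In the second case $|Y'|=O(n)$. Indeed, suppose that $|Y'|\ge2$, and define the types relative to $Y'$. The left end $u$ of the span is the same throughout $Y'$, the mark $(u,s)$ has type L, and $(u,s')$ has type R. Each tour of $Y'$ is determined by two neighboring tiles at which the type of its left mark changes from L to R, and there are $O(n)$ such pairs.

Discard all sets $Y'$ of this second kind, which is $O(nq^2)$ tours in total. By \eqref{eq:types}, a remaining tour is determined by the data $(u,s,s',v)$ of its key run.

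Suppose that two remaining tours have the same $u,s,v$. They coincide to the left of $s$, so they differ to the right of it. Hence the right mark $(s,v)$ has type L and determines $u$. There are $O(nq)$ choices of $(s,v)$ and then three choices of $s'$, so only $O(nq)$ tours occur in such pairs. Likewise, if two remaining tours have the same $u,s',v$, then $(u,s')$ has type R and determines $v$. This again concerns $O(nq)$ tours. Discard all these tours, and call the rest \emph{regular}.

Altogether we have discarded $O(nK+nq^2)=O(n^{5/3})$ tours. Regular tours whose key runs have the same color and span have distinct tiles $s$ and distinct tiles $s'$. In particular, there are at most three of them.

\textit{Step 3. A local inequality.}
Fix a window $I=I_i$, a color $c$, and cities $u^*,v^*$. For $u\in I$, let $\mathcal A_u$ be the set of regular tours whose key run has color $c$ and span $(u,v^*)$. For $v\in I$, let $\mathcal B_v$ be the set of regular tours whose key run has color $\bar c$ and span $(u^*,v)$. We prove that
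\begin{equation}\label{eq:local}
\sum_{u\in I}|\mathcal A_u|+\sum_{v\in I}|\mathcal B_v|\le4K+O(1).
\end{equation}
Each term is at most $3$, so we may ignore a bounded number of indices. We ignore $u=1$ and $v=n$ at once. In this step, heads and tails are those of key runs, and $a=iK+2$.

By \eqref{eq:types}, two tours of $\mathcal A_u$ whose heads share a tile coincide to the left of that tile. Their heads end in distinct tiles. So the heads from $\mathcal A_u$ form a forest with $|\mathcal A_u|$ leaves. Its roots correspond to the switches through which these key runs are entered; let $\alpha(u)$ be their number. Call a tile with two successors in this forest a \emph{fork} of $u$, and let $f(u)$ be the number of forks. Then
\[
|\mathcal A_u|=\alpha(u)+f(u).
\]
If a tile $t$ lies in two heads from $\mathcal A_u$, the two tours differ to the right of $t$. So $(t,v^*)$ has type L and determines $u$. That is,
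\begin{equation}\label{eq:private}
\text{a tile in two heads from $\mathcal A_u$ is in no head from $\mathcal A_{u'}$ with $u'\ne u$.}
\end{equation}
Symmetrically, $|\mathcal B_v|=\beta(v)+g(v)$. Here $\beta(v)$ counts the switches through which the key runs from $\mathcal B_v$ are left, and $g(v)$ counts the forks of their tails, read from right to left.

\smallskip
\textit{Claim 1. After at most three values of $u$ are ignored, there is a number $p$ such that $|\mathcal A_u|\le2$ for $u<p$ and $f(u)=0$ for $u\ge p$.}

If no $\mathcal A_u$ has three tours, take $p$ beyond $I$. Otherwise, for each $u$ with $|\mathcal A_u|=3$, let $e(u)$ be the largest right end of a fork of $u$, or $u+1$ if $u$ has no fork. Let $p=e(u_0)$ be the least of these numbers.

At every city $w$ with $p<w\le a$, the three heads from $\mathcal A_{u_0}$ use all three tiles of color $c$ that contain $w$. Every fork ends before $a$, so by \eqref{eq:private} no fork ends after $p$. This gives $f(u)=0$ for $u\ge p$. If $u<p$ and $|\mathcal A_u|=3$, it gives $e(u)=p$. Then $u=p-1$, or one of the two tiles ending at $p$ is a fork of $u$. By \eqref{eq:private} there are at most three such $u$, which proves the claim. We ignore them from now on, so that $f(u)\le1$ for all $u$.

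\smallskip
\textit{Claim 2. For every interval $J\subseteq I$, we have $\sum_{u\in J}f(u)\le|J|/2+O(1)$.}

Put $w=\max J+2\le a$. If the fork of $u\in J$ ends at $w$ or later, then two heads from $\mathcal A_u$ share the tile containing $w$. By \eqref{eq:private} this happens for at most three $u$. The other forks end between $\min J+1$ and $\max J+1$. Among them take one with the least right end $e_0$.

The two heads that separate at this fork use two different tiles at every city in $(e_0,a]$. By \eqref{eq:private}, each such city lies in at most one fork. Also, if a fork ends at $e$, then $[e+1]$ is one of its successors, so $[e+1]$ is not a fork, by \eqref{eq:private} and $f\le1$. Hence any two forks that end after $e_0$ have right ends at distance at least $2$. At most two forks end at $e_0$, and the claim follows.

\smallskip
\textit{Claim 3. For every interval $J\subseteq I$, we have}
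\[
\sum_{u\in J}\alpha(u)+\sum_{v\in J}\beta(v)\le\tfrac72|J|+O(1).
\]

Both sums count switches $t\,|\,t'$ from color $\bar c$ to color $c$, at cuts within distance $2$ of $J$. There are at most $4|J|+O(1)$ such switches. A switch determines $u=\ell(t)$ and $v=r(t')$, so neither sum counts it twice. No switch is counted by both sums. Otherwise $(t,v)$ would have type R by \eqref{eq:types}, so two tours of $Y$ would contain $t\,|\,t'$ and differ to the left of $t$, whereas $(u,t')$ has type L.

It remains to find $|J|/2-O(1)$ switches that are not counted. To each $k\in J$ with $2\le k\le n-2$ we assign one, by looking at the switch $[k]\,|\,[k+1]$.
\begin{itemize}
\item If this switch is not counted, we assign it to $k$.
\item Suppose that it is counted by $\alpha(k)$. A head entered through it continues with a tile $t$ equal to $[k+2]$ or $[k+2,k+3]$. The mark $(k,t)$ has type L, so no tour of $Y$ contains the switch $[k,k+1]\,|\,t$. We assign that switch to $k$.
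\item Suppose that it is counted by $\beta(k+1)$. In a tail left through it, $[k]$ is preceded by a tile $t$. The mark $(t,k+1)$ has type R, so no tour of $Y$ contains $t\,|\,[k,k+1]$. We assign that switch to $k$.
\end{itemize}
Each rule assigns a given switch at most once. The first rule assigns only switches of two singles, and the other two never do. So no switch is assigned more than twice, and the claim follows.

\smallskip
The mirror images of Claims 1 and 2 hold for $\mathcal B_v$ and $g$. The two thresholds split $I$ into at most three intervals $J$. On each of them, either all sets $\mathcal A_u$ and $\mathcal B_v$ have at most two tours, or one of $f,g$ vanishes. In the first case $J$ contributes at most $4|J|$ to \eqref{eq:local}. In the second case it contributes at most $\frac72|J|+\frac12|J|+O(1)$ by Claims 2 and 3. This proves \eqref{eq:local}.

\textit{Step 4. Summation.}
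Let $N_c(u,v)$ be the number of regular tours whose key run has color $c$ and span $(u,v)$. Put
\[
A_c(i)=\max_v\sum_{u\in I_i}N_c(u,v),\qquad B_c(i)=\max_u\sum_{v\in I_i}N_c(u,v).
\]
By \eqref{eq:local}, there is $M=4K+O(1)$ with $A_c(i)+B_{\bar c}(i)\le M$ for all $c$ and $i$. The sum of $N_c$ over $I_i\times I_j$ is at most $K\min\{A_c(i),B_c(j)\}$. So the number of regular tours is at most
\[
K\sum_{i<j}\Big(\min\{A_1(i),B_1(j)\}+\min\{M-B_1(i),\,M-A_1(j)\}\Big).
\]
This sum is the integral over $0\le\theta\le M$ of the left side of Lemma~\ref{lem:count}(b), taken for $P=\{i:A_1(i)>\theta\}$ and $Q=\{i:B_1(i)\le\theta\}$. Therefore
\[
|Y|\le\tfrac12KMq^2+O(n^{5/3})=2n^2+O(n^{5/3}).
\]

\medskip
\textit{Lower bound.}
A \emph{zigzag} is a tiling of $\mathbb Z$ in which the colors alternate and the tile sizes repeat the pattern $1,2,2$. Successive singles of a zigzag are at distance $5$ and have opposite colors. So $i+c$ has the same parity for all its singles $[i]_c$. We call the zigzag \emph{odd} or \emph{even} accordingly.

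Every switch that contains a double lies in exactly one zigzag, and we give it the parity of that zigzag. For switches into color $c$,
\begin{equation}\label{eq:parity}
\begin{aligned}
&[u]\,|\,[u+1,u+2]\ \text{ and }\ [u,u+1]\,|\,[u+2,u+3]&&\text{are odd iff $u+c$ is even,}\\
&[u,u+1]\,|\,[u+2]&&\text{is odd iff $u+c$ is odd.}
\end{aligned}
\end{equation}

Take $c,\varphi\in\{0,1\}$ and integers $u\ge10$ and $v$ with $u+10\le v\le n-9$. We build a tiling of $\mathbb Z$ around a \emph{main run} of color $c$ and span $(u,v)$. This run consists of consecutive doubles $[j,j+1]$ with $j\equiv\varphi\pmod 2$, together with at most two \emph{initial} and at most two \emph{final} singles. It begins and ends as in Table~\ref{tab:ends}, where $\varphi$ selects one of the two lines in each case.

\begin{table}[t]
\centering
\caption{The two ends of a main run of color $c$ with span $(u,v)$}
\label{tab:ends}
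\begin{tabular}{l|l}
$u+c$ even~ & ~$[u]\ |\ [u+1,u+2]\cdots$\\
& ~$[u,u+1]\ |\ [u+2,u+3]\cdots$\\ \hline
$u+c$ odd & ~$[u,u+1]\ |\ [u+2]\,[u+3,u+4]\cdots$\\
& ~$[u,u+1]\ |\ [u+2]\,[u+3]\,[u+4,u+5]\cdots$\\ \hline\hline
$v+c$ odd & ~$\cdots[v-2,v-1]\ |\ [v]$\\
& ~$\cdots[v-3,v-2]\ |\ [v-1,v]$\\ \hline
$v+c$ even & ~$\cdots[v-4,v-3]\,[v-2]\ |\ [v-1,v]$\\
& ~$\cdots[v-5,v-4]\,[v-3]\,[v-2]\ |\ [v-1,v]$
\end{tabular}
\end{table}

By \eqref{eq:parity}, the main run is entered through an odd switch and left through an even one. Continue to the left along the zigzag of the first switch, and to the right along the zigzag of the second. Restrict the tiling to $\{2,\dots,n-1\}$, shortening a protruding double to a single. Let $Z$ be the set of tours obtained in this way. The main run is the only run with more than one tile, so different parameters give different tours, and
\[
|Z|=4\binom{n-27}{2}=2(n-27)(n-28).
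\]

The reflection $i\mapsto n+1-i$, combined with an exchange of colors if $n$ is odd, maps $Z$ to itself and interchanges odd and even zigzags. So each statement below has a valid mirror image. At the cuts $5\le k\le n-5$, a tour has the same links as its infinite tiling. Fix distinct $x,y\in Z$. We first record three properties of their infinite tilings.

\smallskip
\textit{(i) If $\ell_c$ agrees at a common cut $k$, then the tiles of $x$ and $y$ that end at $k$ have the same color.}

Otherwise, the tiling whose tile has color $\bar c$ would contain $[k-1]_c\,|\,[k]_{\bar c}$. But no switch in our tilings consists of two singles.

\smallskip
\textit{(ii) Suppose that both tilings switch from $\bar c$ to $c$ at $k$, and that their tiles differ on each side of $k$. Then either $\ell_c$ disagrees at $k$ and the segment before $k$ is not pure, or $r_{\bar c}$ disagrees at $k$ and the segment after $k$ is not pure.}

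The two switches must be $[k]\,|\,[k+1,k+2]$ and $[k-1,k]\,|\,[k+1]$. By \eqref{eq:parity} they have the same parity. If they are odd, both tilings follow zigzags to the left. Just before the cut they read $[k-2,k-1]_c[k]_{\bar c}$ and $[k-3,k-2]_c[k-1,k]_{\bar c}$, which gives the first alternative. The even case is the mirror image.

\smallskip
\textit{(iii) If the tilings share a mark with tile $t$, they coincide on one side of $t$.}

By symmetry, consider a left mark $(u,t)$, with $t$ of color $c$. It can arise in three ways.
\begin{itemize}
\item The run of $t$ is entered through an even switch. Then $t=[u+2]$ if $u+c$ is even, and $t$ is $[u+1,u+2]$ or $[u+2,u+3]$ if $u+c$ is odd. The mark determines the switch, and hence everything to the right of $t$.
\item The tile $t=[i]$ is a final single, so $i\ge u+7$. Then $v=i+2$ if $i+c$ is even, and $v=i+3$ otherwise. Again everything to the right of $t$ is determined.
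\item The run of $t$ is entered through an odd switch, and $t$ is not a final single. If $u+c$ is even, then $t$ is a double. If $u+c$ is odd, then $t$ is $[u+2]$, $[u+3]$, or a double with $\ell(t)\ge u+3$. By \eqref{eq:parity} and Table~\ref{tab:ends}, the mark determines the switch and the run up to $t$, and hence everything to the left of $t$.
\end{itemize}
For given $u$ and $c$, the three lists of tiles are disjoint. So the mark arises in the same way in both tilings, and (iii) follows.

\smallskip
We now exclude the three cases of Lemma~\ref{lem:obstructions}.

\textit{Case (A).} Let $k$ be a free cut with $5\le k\le n-5$. By (iii), it suffices to find a common mark on a tile next to $k$. If $\ell_0$ and $\ell_1$ both agree, the tile before $k$ carries a common left mark. If $r_0$ and $r_1$ both agree, the tile after $k$ carries a common right mark.

Otherwise $\ell_c$ and $r_{\bar c}$ agree for some $c$. By (i) and its mirror image, the two tiles before $k$ have the same color, and so do the two tiles after $k$. If the former have color $c$, they are equal and carry a common right mark. If the latter have color $\bar c$, they are equal and carry a common left mark. In the remaining case both tours switch from $\bar c$ to $c$ at $k$. By (ii), they share the tile $t$ before $k$ or the tile $t'$ after $k$. Then they share the mark $(\ell_c(k),t)$ or the mark $(t',r_{\bar c}(k))$.

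For the cuts near the ends, it suffices by symmetry to consider $k\le4$. No tile lies to the left of the cut $1$. There are five odd zigzags, so a tour of $Z$ begins as in one of the rows of Table~\ref{tab:start}. Tours from the same row coincide to the left of $k$. By the links in the table, two different rows can have a free cut $k\in\{2,3,4\}$ only if they are the first two rows and $k=2$. These rows also coincide to the left of that cut.

\begin{table}[t]
\centering
\caption{The beginnings of the tours in $Z$ (a dash means that there is no such cut)}
\label{tab:start}
\begin{tabular}{l|c|c|c}
First tiles & ~$0$-link at cut $2$~ & ~$0$-link at cut $3$~ & ~$1$-link at cut $4$\\ \hline
$[2]_1[3,4]_0[5,6]_1[7]_0$ & $(1,4)$ & -- & $(2,6)$\\
$[2]_1[3]_0[4,5]_1[6,7]_0$ & $(1,3)$ & $(3,7)$ & --\\
$[2,3]_0[4]_1[5,6]_0[7,8]_1$~ & -- & $(2,6)$ & $(4,8)$\\
$[2]_0[3,4]_1[5]_0[6,7]_1$ & $(2,5)$ & -- & $(3,7)$\\
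$[2,3]_1[4,5]_0[6]_1[7,8]_0$ & -- & $(1,5)$ & --
\end{tabular}
\end{table}

\textit{Case (B).} A pure segment contains two neighboring tiles of the same color in one of the tours. So it lies in a main run, and (i) and (ii) apply at its ends. At a cut between pure segments of different colors, both tours switch, and their tiles differ on each side. This contradicts (ii).

\textit{Case (C).} As in the previous case, (i) and (ii) apply at $k$ and $k'$. The two tiles after $k$ have color $c$ and are different. Say that $x$ has $[k+1,k+2]$ and $y$ has $[k+1]$. Then $r_c$ disagrees at $k$, so $\ell_c$ agrees. By (i), the tiles before $k$ have the same color. If this color were $\bar c$, they would be different, because $k$ is not $\bar c$-free, and this would contradict (ii). Hence $x$ and $y$ have a common tile $t$ of color $c$ just before $k$. Symmetrically, they have a common tile $t'$ of color $c$ just after $k'$. So $t$ and $t'$ lie in the main runs of both tours.

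Let $u_x$ and $u_y$ be the left ends of the spans of these runs. In $y$, the single $[k+1]$ is followed by at least two more tiles of the run, so it is not final. It is preceded by $t$, so it is the initial single $[u_y+3]$. Thus $t=[u_y+2]$ and $u_y+c$ is odd. In $x$, the single $t$ is followed by a double of the run, so it is initial. Thus $t$ is $[u_x+2]$ or $[u_x+3]$, and $u_x+c$ is odd. By parity, $u_x=u_y$. Then $k$ is $\bar c$-free, a contradiction.

By Lemma~\ref{lem:obstructions}, the tours of $Z$ are pairwise adjacent. \qed
\end{proof}

Without step-backs, the same lemmas give an exact answer.

\begin{theorem}\label{thm:pyr}
For $n\ge4$, the polytope of directed pyramidal tours satisfies $\omega(\PYR(n))=\lfloor(n-1)^2/2\rfloor$.
\end{theorem}

\begin{proof}
The polytope $\PYR(n)$ is the face of $\PSB(n)$ on which all the functions $d_i$ vanish, so the lemmas apply to it.

\textit{Upper bound.} A switch has one of two directions and one of $q=n-3$ positions, and a common switch of two tours gives a free cut. Given a clique, assign the types L and R to switches as we did to marks. At most two tours have no switch. A tour whose first switch has type R is determined by that switch, and a tour with only switches of type L is determined by the last one. These two kinds give at most $2q$ tours together.

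Every other tour is determined by two successive switches of types L and R. Let $P$ and $Q$ be the sets of positions at which the switch into color $1$, respectively color $0$, has type L. By Lemma~\ref{lem:count}(b), there are at most $q^2/2$ such tours. The total is at most $(q+2)^2/2=(n-1)^2/2$.

\textit{Lower bound.} We take a family like the one in \cite{Nikolaev2022}, in both colors. Let $w=\lceil n/2\rceil$, and take all pyramidal tours in which the cities of the same color as $w$ form an interval. There are $2(w-1)(n-w)=\lfloor(n-1)^2/2\rfloor$ of them. If two of them share a switch, they coincide on the side of it away from $w$. So all cities between two successive nontrivial segments have one color $c$, and the cuts between these segments are not $\bar c$-free. The two tours are adjacent by Lemma~\ref{lem:connected}. \qed
\end{proof}

\section{Conclusion}

Table~\ref{tab:results} compares our results with the earlier estimates.

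\begin{table}[h]
\centering
\caption{The 1-skeletons of the directed polytopes $\PSB(n)$ and $\PYR(n)$, $n\ge6$}
\label{tab:results}
\begin{tabular}{l|c|c}
 & As stated in \cite{Nikolaev2022} & This paper\\ \hline
Diameter of $\PSB(n)$ & $\le4$ & $2$\\
Clique number of $\PSB(n)$~ & ~$\Theta(n^2)$, at least $\lfloor n/2\rfloor^2$~ & ~$2n^2+O(n^{5/3})$\\
Clique number of $\PYR(n)$ & $\Theta(n^2)$ & $\lfloor(n-1)^2/2\rfloor$
\end{tabular}
\end{table}

For $n\ge6$, the polytope $\PSB(n)$ has the same diameter as the asymmetric traveling salesperson polytope. Allowing step-backs in directed pyramidal tours multiplies the clique number asymptotically by four. Since $\PSB(n)$ has dimension less than $n^2$, its maximum cliques are affinely dependent for large $n$. We have not determined the second-order term of $\omega(\PSB(n))$. In particular, we do not know whether $\omega(\PSB(n))=2n^2+O(n)$.

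\end{document}
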